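\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Transformed Langevin matches Metropolis--Hastings]{Heavy-tailed Sampling via Transformations: With Auxiliary Coordinates, Unadjusted Langevin Matches Regular Metropolis--Hastings up to Polynomial Factors}
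\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize, up to polynomial factors in oracle complexity, the heavy-tailed densities that a change of variables can turn into log-smooth densities satisfying a logarithmic Sobolev inequality. The map may query the target and may use auxiliary Gaussian coordinates. The targets are smooth, and they and their first two derivatives decay polynomially. They need not be isotropic or unimodal, and the constants in these bounds may be exponentially large. Consider any Metropolis--Hastings algorithm whose proposals are diffeomorphisms obeying a growth bound, and which has a spectral gap, or just a weak Poincar\'e inequality with exponentially small error. We convert it into an explicit diffeomorphism of polynomial oracle cost. The transformed target has a globally Lipschitz score and satisfies a logarithmic Sobolev inequality, with only a polynomial loss in the constants. Conversely, every such diffeomorphism that obeys a growth bound yields such a Metropolis--Hastings algorithm. We also prove that the auxiliary coordinates are necessary: without them the loss can be exponential in the dimension.
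\end{abstract}

\maketitle

\section{Introduction}

We study the problem of drawing a sample from a density
\[
\pi(x)\propto e^{-f(x)},\qquad x\in\R^d,
\]
with polynomially decaying tails, given oracle access to the potential $f$. The basic gradient method for sampling is the Unadjusted Langevin Algorithm (ULA),
\[
x_{k+1}=x_k-\gamma\nabla f(x_k)+\sqrt{2\gamma}\,u_{k+1},
\]
where the $u_k$ are independent standard Gaussian vectors. It has polynomial complexity when $\nabla f$ is Lipschitz and $\pi$ satisfies a logarithmic Sobolev inequality (LSI) \cite{VW19}. No heavy-tailed density satisfies an LSI, and ULA can be very slow on such densities \cite{MFHBE23}.

Following Johnson and Geyer \cite{JG12}, He, Balasubramanian and Erdogdu \cite{HBE24} proposed to restore the two hypotheses by a change of variables. Their Transformed ULA (TULA) runs ULA on the pull-back of $\pi$ under a diffeomorphism $h$. They treat isotropic potentials and a family of closed-form radial maps. Later work has used the stereographic projection and its relatives \cite{YLR24,GLRY26}, for which polynomial mixing times from warm starts are now known on classes of $\kappa$-concave targets \cite{MFY26}. Contractions onto a ball give polynomial bounds when the pull-back is log-concave \cite{BM26}.

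Each of these works fixes a family of maps and gives sufficient conditions on the target. This leaves open the question behind the method: \emph{for which targets is there any efficiently computable transformation that produces a smooth potential and an LSI?} Existence alone is not the issue, since every smooth positive density is a diffeomorphic image of a Gaussian. The issue is to evaluate the map with few queries.

There are reasons to expect that transformations are weaker than other methods. A transformed Langevin diffusion is an It\^o diffusion whose metric is flat, whereas a general It\^o diffusion may use any metric. Its paths are continuous, whereas a Metropolis--Hastings (MH) chain can jump between modes. It also needs a smooth potential, whereas an MH chain is hardly affected by a bounded but rough perturbation of $f$.

We show that all three limitations disappear when $h$ may act on $\pi$ together with auxiliary Gaussian coordinates. Our targets satisfy the tail bounds of Assumption~\ref{A1}, and our proposals and transformations satisfy growth bounds on their first two derivatives. The multiplicative constants in these bounds enter the results only through their logarithms.
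\begin{itemize}
\item Every such MH algorithm with a spectral gap, or with a weak Poincar\'e inequality with exponentially small error, can be converted into a diffeomorphism with polynomial overhead. The exact pull-back is globally smooth and satisfies an LSI (Theorem~\ref{thm:main}).
\item The converse also holds (Theorem~\ref{thm:converse}). This characterizes the classes of targets that admit an efficient transformation (Corollary~\ref{cor:equiv}).
\item Without auxiliary coordinates, transformations can be exponentially less efficient than MH (Theorem~\ref{thm:aux}).
\end{itemize}
In particular, a transformation matches every reversible It\^o diffusion whose coefficients vary slowly in its own metric, whatever the curvature of that metric (Corollary~\ref{cor:ito}).

The construction rests on the observation that, with one extra coordinate, a diffeomorphism can move one \emph{summand} of a density and lay it on top of the others. We encode the MH chain as a graph of polynomial degree on binary strings. We then cut the target into exponentially many pieces and, in polynomially many moves, reassemble them into a Gaussian mixture shaped like this graph. The tails and the rough edges of the pieces are hidden under wide Gaussians, whose mass is also taken from the target.

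These results are structural. The exponents in our polynomials are large, and we do not claim that the resulting sampler is faster than the chain from which it is built.

\subsection{Other Related Approaches}
Heavy tails have also been treated by discretized It\^o diffusions \cite{HFBE24} and by proximal samplers with stable oracles \cite{HMBE24}. Coordinate changes that remove a position-dependent diffusion coefficient of special form are studied in \cite{PML23}. Learned transformations were combined with MCMC in \cite{PM18}, and shears and auxiliary coordinates are standard in normalizing flows \cite{DKB15,HDC20}. Our description of MH algorithms by deterministic proposal maps is that of \cite{Green95,Tierney98}.

Several of our ingredients have precedents. Superposing parts of a density by a random map is the idea of the Warp-U transformation \cite{WJM22}, and Lemma~\ref{lem:move} is a smooth invertible version of it. Auxiliary variables are used to connect modes in \cite{NLFH19}. Neal \cite{Neal12} represents MCMC updates as invertible maps; these preserve the extended target, whereas our maps must reshape it. Our graph combines the idea of slice sampling with the rotation maps and replacement products of \cite{RVW02}, and its analysis is a decomposition argument in the spirit of \cite{MR02}. Encoding a discrete problem in a smooth landscape is also the method behind the completeness theorem for gradient descent in \cite{FGHS23}. The converse direction uses a smoothing argument of a known type; see \cite{DLM11,Direct26} for related comparisons. We are not aware of an earlier general reduction from MH algorithms to transformations.

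\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tula} describes the algorithm and the two kinds of maps that we use. Section~\ref{sec:results} states the main theorem and the lower bound, and Section~\ref{sec:converse} gives the converse. Section~\ref{sec:examples} contains examples. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation:} We write $\jb{x}=(1+|x|^2)^{1/2}$. The standard Gaussian density on $\R^k$ is $g_k$, and $\Phi$ is the distribution function of $g_1$. The push-forward of a density $\mu$ by a map $G$ is $G_\#\mu$. Smooth means $\mathcal C^\infty$, and the $\mathcal C^2$ norm of a function is the largest sup-norm of its derivatives of order $0$, $1$ and $2$. The letters $c,C$ in estimates denote positive absolute constants. The KL-divergence of $\rho$ from $\mu$ is $H_\mu(\rho)$.

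A probability density $\mu$ satisfies the Poincar\'e inequality (PI), respectively the LSI, if
\[
\Var_\mu(\phi)\le \CP\int|\nabla\phi|^2d\mu,\qquad\text{respectively}\qquad \Ent_\mu(\phi^2)\le2\CL\int|\nabla\phi|^2d\mu
\]
for all smooth $\phi$. We use the following facts; for (F1)--(F4) see \cite[Chapters 4 and 5]{BGL14}.
\begin{itemize}
\item[(F1)] The LSI tensorizes, and it implies the PI with the same constant. A Gaussian with covariance at most $S^2I$ has $\CL\le S^2$.
\item[(F2)] (Holley--Stroock) If the ratio of two unnormalized densities lies in $[1/4,4]$, their LSI constants differ by a factor of at most $16$.
\item[(F3)] (Rothaus) $\Ent_\mu(\phi^2)\le\Ent_\mu((\phi-\E_\mu\phi)^2)+2\Var_\mu(\phi)$.
\item[(F4)] (Gromov--Milman) If $\mu(A)\ge1/4$, then $\mu\{\operatorname{dist}(\cdot,A)>t\}\le Ce^{-ct/\sqrt{\CP}}$.
\item[(F5)] \cite[Theorem 1]{VW19} If $\nabla\log\mu$ is $L$-Lipschitz on $\R^D$ and $\gamma\le1/(4L^2\CL)$, the laws $\rho_k$ of the ULA iterates satisfy $H_\mu(\rho_k)\le e^{-\gamma k/\CL}H_\mu(\rho_0)+8\gamma DL^2\CL$.
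\end{itemize}

\noindent\textbf{Oracle model:} A query at $x$ returns $f(x)$ and $\nabla f(x)$, and higher derivatives if the proposals below need them. A map depending on $f$ has \emph{cost} $T$ if one deterministic measurable procedure, common to all targets under consideration, evaluates it at any point with at most $T$ queries.

\medskip
\noindent\textbf{Metropolis--Hastings algorithms:} For an auxiliary vector $u$ of any dimension, put
\[
\tilde f(x,u)=f(x)+\tfrac12|u|^2,\qquad [(x,u)]=1+\log\jb{x}+|u|^2 .
\]
An \emph{MH algorithm} is a list $\sigma_1,\dots,\sigma_J$ of smooth diffeomorphisms of $\R^d\times\R^m$ that is closed under inversion. The maps may depend on $f$. From a state $x$, the algorithm draws $u\sim g_m$ and a uniform index $j$. It computes $(x_j',u_j')=\sigma_j(x,u)$ and moves to $x_j'$ with probability
\[
a_j(x,u)=\min\big\{1,\ e^{\tilde f(x,u)-\tilde f(x_j',u_j')}\,|\det\nabla\sigma_j(x,u)|\big\}.
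\]
Random walk Metropolis, the Metropolis-adjusted Langevin algorithm, their versions with position-dependent covariance, and Hamiltonian Monte Carlo all have this form with a single involution. The chain is $\pi$-reversible, and its Dirichlet form is the non-local form
\begin{equation}\label{eq:form}
\cE(\phi)=\frac1{2J}\sum_{j=1}^J\iint a_j(x,u)\big(\phi(x_j')-\phi(x)\big)^2\,\pi(x)g_m(u)\,dx\,du .
\end{equation}
As in \cite{RW01}, the algorithm satisfies a \emph{weak Poincar\'e inequality} with constant $\alpha$ and error $r$ if
\begin{equation}\label{eq:wpi}\tag{WPI}
\Var_\pi(\phi)\le\alpha\,\cE(\phi)+r\|\phi\|_\infty^2\qquad\text{for all bounded measurable }\phi .
\end{equation}

\section{The Transformed Unadjusted Langevin Algorithm with Auxiliary Coordinates}\label{sec:tula}

\subsection{Transformation Maps}
Let $D\ge d$ and let $h$ be a diffeomorphism of $\R^D$. The pull-back of $\pi\otimes g_{D-d}$ under $h$ is
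\[
\pi_h\propto e^{-f_h},\qquad f_h=\tilde f\circ h-\log|\det\nabla h| .
\]
TULA draws $z_0\sim\rho_0$ and iterates
\[
z_{k+1}=z_k-\gamma\nabla f_h(z_k)+\sqrt{2\gamma}\,u_{k+1}.
\]
Its output $x_k$ consists of the first $d$ coordinates of $h(z_k)$. For $D=d$ this is the algorithm of \cite{HBE24}.

\begin{definition}
A smooth diffeomorphism $h$ of $\R^D$ is \emph{$\Lambda$-regular} if, for every $z$,
\[
\Lambda^{-1}(1+|z|^2)\le[h(z)]\le\Lambda(1+|z|^2),
\]
and the first two derivatives of $h$ at $z$, and of $h^{-1}$ at $h(z)$, have norm at most $e^{\Lambda(1+|z|^2)}$.
\end{definition}

Our transformation is composed of two kinds of maps. The first is the radial map
\[
\mathsf H_b(y)=e^{b|y|^2}y,\qquad 0<b\le1,
\]
a variant of the maps in \cite{JG12,HBE24}. It only makes the tails light. All remaining work is done by maps of the second kind.

\subsection{Moving One Summand of a Density}
Fix a smooth function $\vartheta:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Fix smooth probability densities $\chi_0$ and $\chi_1$ supported in $(0,1/3)$ and $(2/3,1)$.

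\begin{lemma}[One move]\label{lem:move}
Let $\mu=\beta_0+\beta_1+\kappa$, where the three terms are smooth and integrable on $\R^k$, with $\beta_0,\beta_1\ge0$ and $\kappa>0$. Let $G$ be a smooth map such that $G_t=(1-t)\,\id+tG$ is a diffeomorphism for all $t\in[0,1]$. Then an explicit diffeomorphism of $\R^k\times(0,1)$ pushes $\mu(z)\,dz\,ds$ to $\mu'(z)\,dz\,ds$, where
\[
\mu'=\beta_0+G_\#\beta_1+\tilde\kappa,\qquad\tilde\kappa=\int_0^1(G_{\vartheta(\tau)})_\#\kappa\,d\tau .
\]
\end{lemma}

\begin{proof}
Define the positive functions
\[
\omega(\cdot,\tau)=\chi_0(\tau)\beta_0+\chi_1(\tau)\beta_1+\kappa,\qquad
\omega'(\cdot,\tau)=\chi_0(\tau)\beta_0+\chi_1(\tau)G_\#\beta_1+(G_{\vartheta(\tau)})_\#\kappa .
\]
Their integrals over $\tau$ are $\mu$ and $\mu'$. Send $(z,s)$ to $(z',s')$, where $\tau$, $z'$ and $s'$ are determined in turn by
\begin{equation}\label{eq:move}
s=\frac1{\mu(z)}\int_0^\tau\omega(z,t)\,dt,\qquad z'=G_{\vartheta(\tau)}(z),\qquad s'=\frac1{\mu'(z')}\int_0^\tau\omega'(z',t)\,dt .
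\end{equation}
Each step is a diffeomorphism. The first pushes $\mu\,dz\,ds$ to $\omega$. The second pushes $\omega$ to $\omega'$, because $G_{\vartheta(\tau)}$ is the identity on the support of $\chi_0$ and equals $G$ on the support of $\chi_1$. The third pushes $\omega'$ to $\mu'\,dz\,ds$.
\end{proof}

For instance, if $\beta_0$ and $\beta_1$ are two distant modes and $G$ is a translation, one move places the second mode on top of the first. The only trace of the journey is $\tilde\kappa$, whose mass is that of $\kappa$ and can be chosen very small.

\section{Convergence Results}\label{sec:results}

\subsection{Construction of the Transformation}
A single parameter $\Lambda\ge\max\{d,\Lambda_0\}$ measures the size of the problem, where $\Lambda_0$ is a large absolute constant.

\begin{assump}[Polynomial tails]\label{A1}
The potential $f$ is smooth, and for all $x$ and $i=0,1,2$,
\[
e^{-f(x)}\ge e^{-\Lambda}\jb{x}^{-d-\Lambda},\qquad\|\nabla^ie^{-f}(x)\|\le e^{\Lambda}\jb{x}^{-d-i-1/\Lambda}.
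\]
\end{assump}

With $\Lambda$ polynomial in $d$, this covers the multivariate $t$-distribution with any fixed number of degrees of freedom. It also allows modes that are exponentially narrow, exponentially distant and exponentially numerous.

\begin{assump}[Regular proposals]\label{A2}
We have $m,J\le\Lambda$, and each pair $(\sigma_j,\nabla\sigma_j)$ has cost $T\ge1$. For all $j$, all $\xi\in\R^{d+m}$ and $i=1,2$,
\[
\|\nabla^i\sigma_j(\xi)\|\le\exp\big(\Lambda[\xi]+\Lambda[\sigma_j(\xi)]\big).
\]
\end{assump}

Thus the derivatives of a proposal may be exponentially large, and they may grow polynomially in the current and proposed states.

\begin{assump}[Mixing]\label{A3}
The MH algorithm satisfies \eqref{eq:wpi} with constant $\alpha\ge1$ and error $r=\exp(-\Lambda^{15})$.
\end{assump}

\begin{remark}
A spectral gap of at least $1/\alpha$ implies Assumption~\ref{A3}. So does mixing from exponentially warm starts. Suppose that the chain is within total variation distance $1/4$ of $\pi$ after $k$ steps, from every initial density bounded by $8\pi/r$. Starting from $\pi$ conditioned on a set shows that all sets with mass in $[r/8,1/2]$ have conductance at least $1/(4k)$. Subtract a median from $\phi$, and truncate its positive and negative parts at their upper $r/8$-quantiles. Cheeger's argument applied to the truncated parts gives \eqref{eq:wpi} with $\alpha=64k^2$.
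\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A3} there are $D\le\Lambda^C$ and a $\Lambda^C$-regular diffeomorphism $h$ of $\R^D$ with the following properties.
\begin{enumerate}
\item The maps $h$, $h^{-1}$, their Jacobians, $f_h$ and $\nabla f_h$ have cost at most $\Lambda^CT$.
\item $\|\nabla^2f_h(z)\|\le\Lambda^C$ for all $z\in\R^D$.
\item $\pi_h$ satisfies the LSI with $\CL\le\Lambda^C\alpha$.
\item An explicit centered Gaussian $\rho_0$, independent of $f$, satisfies $\rho_0\le\exp(\Lambda^C)\,\pi_h$.
\end{enumerate}
The construction of $h$ does not use the value of $\alpha$.
\end{theorem}

Besides queries, an evaluation uses polynomially many arithmetic operations, roundings, values of fixed smooth functions, one-dimensional integrals, and inversions of increasing functions of one variable. We do not analyze bit complexity.

\subsection{Convergence along TULA}
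Fact (F5) and the data processing inequality give the following consequence.

\begin{corollary}\label{cor:tula}
Under Assumptions~\ref{A1}--\ref{A3}, let $h$ and $\rho_0$ be as in Theorem~\ref{thm:main} and let $\epsilon\in(0,1)$. With step size $\gamma=\epsilon/(\Lambda^C\alpha)$, TULA outputs a sample whose law $\nu$ satisfies $H_\pi(\nu)\le\epsilon$ after $\Lambda^{O(1)}\alpha^2T\epsilon^{-1}\log(2/\epsilon)$ queries.
\end{corollary}

The same map $h$ serves for every $\epsilon$, including values far below the error $r$ of Assumption~\ref{A3}.

\subsection{Necessity of the Auxiliary Coordinates}
The next theorem requires neither regularity of $h$ nor access to $h^{-1}$.

\begin{theorem}\label{thm:aux}
For all integers $d\ge1$ and $k\ge2$, there are a finite family of targets on $\R^d$ and one MH algorithm satisfying Assumptions~\ref{A1}--\ref{A3} with $\Lambda\le C(d+\log k)^C$, $T=1$ and $\alpha=4$, such that the following holds. Let $h$ be a diffeomorphism of $\R^D$ of cost $T_h$ on this family. Suppose that, for every target in the family, $\nabla f_h$ is $L$-Lipschitz and $\pi_h$ satisfies the PI with constant $\CP$. Then
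\[
L\,\CP\,(T_h+1)^3\ge\frac{c\,k^{2d/D}}{D+d^2\log^2k}.
\]
\end{theorem}

Take $k=2^d$, so that $\Lambda$ is polynomial in $d$. For $D=d$ the right side is exponential in $d$. Polynomial values of $L$, $\CP$ and $T_h$ require $D=\Omega(d^2/\log d)$.

\section{Equivalence with Weak Poincar\'e Inequalities for Non-local Dirichlet Forms}\label{sec:converse}

In \cite[Section 5]{HBE24}, conditions on an isotropic transformed potential are shown to imply Poincar\'e-type inequalities for a stable-like non-local form. For the Metropolized forms \eqref{eq:form}, Theorem~\ref{thm:main} is an implication in the opposite direction. The next result closes the circle. We make no claim about the stable-like form itself, which has no acceptance probability.

\begin{theorem}\label{thm:converse}
Let $h$ be a $\Lambda$-regular diffeomorphism of $\R^D$ with $D\le\Lambda$, such that $(h,\nabla h)$ and $(h^{-1},\nabla h^{-1})$ have cost $T\ge1$. Suppose that $\nabla f_h$ is $L$-Lipschitz and that $\pi_h$ satisfies the PI. Then for every $r\in(0,1/2)$ there is an MH algorithm that satisfies Assumption~\ref{A2} with parameter $C\Lambda^2$ and cost $2T$, and satisfies \eqref{eq:wpi} with
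\[
\alpha\le\big(\Lambda+L+\CP+\log(1/r)\big)^8 .
\]
\end{theorem}

\begin{corollary}\label{cor:equiv}
For each $d$, let $\mathcal P_d$ be a class of targets on $\R^d$ satisfying Assumption~\ref{A1} with $\Lambda$ polynomial in $d$. The following are equivalent, with all bounds uniform over $\mathcal P_d$.
\begin{enumerate}
\item[(i)] For each $r\in(0,1/2)$, some MH algorithm satisfies \eqref{eq:wpi} with $\alpha$ polynomial in $d$ and $\log(1/r)$, and satisfies Assumption~\ref{A2} with parameter and cost bounded by a polynomial in $d$ alone.
\item[(ii)] There is a regular transformation for which the following are polynomial in $d$: the dimension $D$, the regularity parameter, the costs of $h^{\pm1}$ and their Jacobians, the Lipschitz constant of $\nabla f_h$, and the Poincar\'e constant of $\pi_h$.
\item[(iii)] There is a transformation as in (ii) for which the LSI constant of $\pi_h$ and the cost of $\nabla f_h$ are also polynomial in $d$.
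\end{enumerate}
\end{corollary}

Indeed, (i) implies (iii) by Theorem~\ref{thm:main}, (iii) contains (ii), and (ii) implies (i) by Theorem~\ref{thm:converse}.

\section{Illustrative Examples}\label{sec:examples}

\subsection{Example 1: It\^o Diffusions}
For a smooth field $A(x)$ of invertible matrices, consider the $\pi$-reversible diffusion
\[
dX_t=\frac{\nabla\cdot(\pi AA^\top)}{\pi}(X_t)\,dt+\sqrt2\,A(X_t)\,dW_t .
\]
Transformed Langevin diffusions in dimension $d$ are the special case $A=(\nabla h)\circ h^{-1}$, as observed in \cite[Section 3.3]{HBE24}. A general $A$ is not of this form, but its efficiency can still be matched.

\begin{corollary}\label{cor:ito}
Let Assumption~\ref{A1} hold, and let $(A,\nabla A)$ have cost $T\ge1$. Suppose that $A^{-1}$, $A$, $\nabla A$ and $\nabla^2A$ have norm at most $e^\Lambda\jb{x}^\Lambda$. Suppose also that, for all $v\in\R^d$ and all bounded smooth $\phi$,
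\[
|A^\top\nabla f|\le\Lambda,\qquad\|A^{-1}\partial_{Av}A\|\le\Lambda|v|,\qquad\Var_\pi(\phi)\le C_A\int|A^\top\nabla\phi|^2d\pi .
\]
Then there is a transformation with the properties in Theorem~\ref{thm:main}, where $\alpha=(\Lambda+C_A)^C$.
\end{corollary}

Here $\partial_{Av}$ is the derivative at $x$ in the direction $A(x)v$. The condition number of $A$ may be exponentially large, and its eigenvectors may vary with $x$.

\subsection{Example 2: Rough Multimodal Targets}\label{sec:mix}
Let $h_1,\dots,h_k$ be known regular diffeomorphisms of $\R^d$, and put $\pi_i=(h_i)_\#g_d$. Affine images of $\mathsf H_b$, for example, give heavy-tailed components with different centers, shapes and tail indices. Let $\bar\pi=\sum_i\lambda_i\pi_i$ be a mixture with unknown weights. Suppose that $\pi$ satisfies Assumption~\ref{A1} and that $\pi/\bar\pi\in[1/\chi,\chi]$ for some $\chi\ge1$.

The regular proposals $\sigma_{ij}(x,u)=(h_j(u),h_i^{-1}(x))$ satisfy $\sigma_{ij}^{-1}=\sigma_{ji}$, and $\sigma_{ij}$ pushes $\pi_i\otimes g_d$ to $\pi_j\otimes g_d$. Since $\min(\lambda_i,\lambda_j)\ge\lambda_i\lambda_j$,
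\[
\cE(\phi)\ge\frac1{2k^2\chi}\sum_{i,j}\lambda_i\lambda_j\iint(\phi(x)-\phi(x'))^2\pi_i(dx)\pi_j(dx')\ge\frac{\Var_\pi(\phi)}{k^2\chi^2}.
\]
So Theorem~\ref{thm:main} applies with $\alpha=k^2\chi^2$. The distances between the modes and the derivatives of $\pi/\bar\pi$ affect the complexity of TULA only through their logarithms.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:radial}--\ref{sec:finish} prove Theorem~\ref{thm:main}. In them we set $n=\Lambda^3$, and $\poly$ denotes a positive quantity bounded by $n^C$. We take $\Lambda_0$ so large that each such quantity is at most $e^n$.

\subsection{Analysis of the Radial Map}\label{sec:radial}
Consider the following bounds on a density $p$ and on a proposal $\sigma$:
\begin{align}
&p\ge e^{-n}g_d,\qquad\|\nabla^ip(y)\|\le e^{n-|y|^2/n}\quad(i=0,1,2),\label{eq:T1}\\
&\|\nabla^i\sigma(\xi)\|\le\exp\big(n(1+|\xi|^2+|\sigma(\xi)|^2)\big)\quad(i=1,2).\label{eq:T2}
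\end{align}

\begin{lemma}\label{lem:radial}
(a) Let $b=1/(4\Lambda)$. Then $\mathsf H_b\times\id$ is $C\Lambda$-regular. Under Assumptions~\ref{A1} and~\ref{A2}, the pull-back $p$ of $e^{-f}$ by $\mathsf H_b$ satisfies \eqref{eq:T1}, and the conjugates of the $\sigma_j$ by $\mathsf H_b\times\id$ satisfy \eqref{eq:T2}.

(b) If a smooth $p$ satisfies \eqref{eq:T1} for some $n\ge d$, then $(\mathsf H_1)_\#p$ satisfies Assumption~\ref{A1} with parameter $Cn^2$.
\end{lemma}

\begin{proof}
Put $x=\mathsf H_b(y)$ and $e_y=e^{b|y|^2}$. Then $e_y/e\le\jb{x}\le\jb{y}e_y$ and $\nabla\mathsf H_b=e_y(I+2byy^\top)$, so that $\det\nabla\mathsf H_b=e_y^d(1+2b|y|^2)$. For $i=1,2$,
\[
\|\nabla^i\mathsf H_b(y)\|\le C\jb{y}^3e_y,\qquad\|\nabla^i\mathsf H_b^{-1}(x)\|\le C\jb{y}^3e_y^{-i}.
\]
This gives regularity, and \eqref{eq:T2} follows by the chain rule. Next, $\jb{y}^{2\Lambda}\le(4\Lambda)^\Lambda e^{|y|^2/4}$, so
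\[
p(y)\ge e^{-\Lambda}\jb{y}^{-2\Lambda}e_y^{-\Lambda}\ge(4e\Lambda)^{-\Lambda}e^{-|y|^2/2}.
\]
In the chain rule for $\nabla^ip$, the integer powers of $e_y$ cancel. This leaves $\|\nabla^ip\|\le e^{C\Lambda}\jb{y}^Ce^{-|y|^2/(4\Lambda^2)}$, which proves (a).

For (b), the same bounds show that the push-forward is at least $e^{-Cn}e_y^{-d-3}$. Its $i$th derivative is at most $e^{Cn}\jb{y}^Ce^{-|y|^2/n}e_y^{-d-i}$. Use $e_y\le e\jb x$ and $e_y^{-1}\le\jb{y}/\jb{x}$, and absorb the powers of $\jb y$ into a factor $e^{-|y|^2/(2n)}$.
\end{proof}

The form \eqref{eq:form} is unchanged by a change of coordinates. From now on we therefore work with $p$ and with proposals satisfying \eqref{eq:T2}. The total mass $Z=\int p$ is at most $e^{n^2}$, and the error in Assumption~\ref{A3} is $r=e^{-n^5}$.

\subsection{From the Chain to a Weighted Graph}\label{sec:graph}
Let $B$, $\eta$ and $\ell$ be the smallest integer powers of two that are at least $n^3$, $e^{-2n^3}$ and $e^{-n^{10}}$, respectively. Put
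\[
d'=d+m,\qquad\iota=\ell^3,\qquad\delta=e^{-n^3},\qquad\delta'=\delta(2B)^d,\qquad\theta=\delta\iota^{d'},\qquad\hat p=p+\delta .
\]
Since $|\nabla p|\le e^n$, we have
\begin{equation}\label{eq:flat}
|p(y)-p(y')|\le\delta/2\qquad\text{whenever }|y-y'|\le e^n\eta .
\end{equation}

\emph{Cells.} Divide $[-B,B)^d$ into cubes of side $\eta$, called cells, and identify each cell with its center $c$. Encode $c_i$ by the binary digits of $c_i/\eta-\frac12$ modulo $2B/\eta$. This identifies the cells with $\{0,1\}^{K_0}$, where $2^{K_0}=(2B/\eta)^d$. Order the digits so that the cells in $[0,1)^d$ correspond to $\{0,1\}^{j_0}\times\{0\}$, where $2^{j_0}=\eta^{-d}$.

\emph{Clouds.} Replace each auxiliary coordinate $u_i$ by $\Phi(u_i)$. The proposals now act on $\R^d\times(0,1)^m$, where the unnormalized density is $p(y)$. Let $N_c$ be the smallest power of two that is at least $\hat p(c)/\delta$. A \emph{slot} of $c$ is a point of the lattice $\iota(\Z+\frac12)^{d'}$ lying over the cell $c$, together with an index in $\{1,\dots,N_c\}$. The number of slots is a power of two, $2^{k(c)}=N_c\eta^d/\iota^{d'}$. By \eqref{eq:T1}, $k(c)\le K_1$ for some $K_1=\poly$ that does not depend on $f$. Let $K=K_0+K_1$. Using binary digits, identify the slots of $c$ with the subcube
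\[
V_c=\{c\}\times\{0,1\}^{k(c)}\times\{0\}\subset\{0,1\}^K,
\]
which we call the cloud of $c$.

\emph{Weights.} Let $\cF$ be the family of subcubes
\[
F_{j,k}=\big(\{0,1\}^j\times\{0\}^{K_0-j}\big)\times\big(\{0,1\}^k\times\{0\}^{K_1-k}\big),\qquad0\le j\le K_0,\quad0\le k\le K_1 .
\]
These subcubes will connect the regions of very low density to the string $0$. With $U_F$ the uniform distribution on $F$, define weights on $\{0,1\}^K$ by
\[
w=\sum_cp(c)\eta^d\,U_{V_c}+w_0,\qquad w_0=\delta'\sum_{F\in\cF}U_F .
\]
Then $w(0)\ge\delta'$, every weight is at least $\delta'2^{-K}$, and the total weight is at most $e^{n^2}$. Since $V_c\subset F_{K_0,k(c)}$,
\begin{equation}\label{eq:weights}
w_0(v)\ge\frac{\delta\eta^d}{|V_c|},\qquad w(v)\ge\frac{\hat p(c)\eta^d}{|V_c|}\ge\frac\theta2\qquad(v\in V_c).
\end{equation}

\begin{proposition}\label{prop:graph}
There are $K+2J+1$ maps $s_i:\{0,1\}^K\to\{0,1\}^K$ of cost $O(T)$, including the identity $s_0$, such that $v'=s_i(v)$ implies $v=s_{i'}(v')$ for some $i'$. For every function $\phi$ on $\{0,1\}^K$,
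\[
\min_{t\in\R}\sum_vw(v)(\phi(v)-t)^2\le\poly\cdot\alpha\,\cD(\phi),
\]
where $\cD(\phi)=\sum_{v,i}\min\{w(v),w(s_iv)\}\,(\phi(v)-\phi(s_iv))^2$.
\end{proposition}

\begin{proof}
The maps are the identity, the $K$ bit flips, and two maps for each proposal, which we construct first.

\emph{Step 1: matching slots.} Fix a proposal $\sigma$, and let
\[
\nu(d\xi)=\min\{p(\xi),\,p(\sigma\xi)|\det\nabla\sigma(\xi)|\}\,d\xi
\]
be its accepted flow. Both $\nu$ and $\sigma_\#\nu$ are bounded by $p$. For $i=1,2$, let $\Omega_i$ be the set of points such that $|y|_\infty,|u|_\infty\le B-i$ and $y$ is at distance at least $i\sqrt\ell$ from all cell boundaries. Divide the state space into dyadic cubes $Q$ of side $\ell$. Call $Q$ \emph{good} if its center $o$ and the image $\sigma(o)$ both lie in $\Omega_1$.

Let $M=e^{n^9}$. By \eqref{eq:T2}, the first two derivatives of $\sigma^{\pm1}$, in the present coordinates, are at most $M$ wherever the point and its image satisfy $|y|_\infty,|u|_\infty\le B$. If a point and its image lie in $\Omega_1$, neither can leave this region while the point moves a distance $M^{-2}$. So the bound $M$ holds on that whole ball.

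It follows that every $\xi$ with $\xi,\sigma\xi\in\Omega_2$ lies in a good cube. By \eqref{eq:T1}, the complement of $\Omega_2$ has $p$-mass at most $e^{-n^5/10}$. Since $\delta\eta^d\ge e^{-3n^4}$,
\begin{equation}\label{eq:bad}
\nu(\text{union of the cubes that are not good})\le\delta\eta^d .
\end{equation}

Let $Q$ be good and put $A=\nabla\sigma(o)$. Then $Q$ lies over a single cell $c$, and $\sigma(Q)$ lies over a single cell $c'$. Moreover $|\det\nabla\sigma|\le2|\det A|$ on $Q$. By \eqref{eq:flat},
\begin{equation}\label{eq:flow}
\nu(Q)\le4\ell^{d'}\min\{\hat p(c),\,\hat p(c')|\det A|\}.
\end{equation}

We next find many lattice points in $\sigma(Q)$. Gaussian elimination with partial pivoting gives $A=\Pi U_1U_2\Delta$. Here $\Pi$ is a permutation, $U_1$ and $U_2$ are triangular with unit diagonal, the entries of $U_1$ lie in $[-1,1]$, and $\Delta$ is diagonal. Since $(U_2\Delta)^{-1}=A^{-1}\Pi U_1$, we have $|\Delta_{ii}|\ge1/(nM)$. Let $Q^-$ be the cube centered at $0$ with side $(1-\frac1{2n})\ell$. Let $o'$ be a lattice point nearest to $\sigma(o)$, and set
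\[
X_Q=\big\{o'+\iota\,\Pi\lfloor U_1\lfloor U_2k\rfloor\rfloor\ :\ k\in\Z^{d'}\cap\iota^{-1}\Delta Q^-\big\}.
\]
For a triangular matrix $U$ with unit diagonal, $k\mapsto\lfloor Uk\rfloor$ is a bijection of $\Z^{d'}$, and it is inverted by substitution. All sides of the box $\iota^{-1}\Delta Q^-$ exceed $2n$. Hence $|X_Q|\ge\frac14|\det A|(\ell/\iota)^{d'}$.

Each point of $X_Q$ is within $\ell^2$ of $\sigma(o)+A\xi$ for some $\xi\in Q^-$. By Taylor's formula, its image under $\sigma^{-1}$ is within $M^4\ell^2<\ell/(4n)$ of $o+\xi$. Therefore $X_Q\subset\sigma(Q)$.

List lexicographically the slots of $c$ with lattice point in $Q$. List the slots of $c'$ with lattice point in $X_Q$ lexicographically by $k$ and the index. Match the two lists in order until one is exhausted. Their lengths are at least $\ell^{d'}\hat p(c)/\theta$ and $\ell^{d'}\hat p(c')|\det A|/(4\theta)$. By \eqref{eq:flow}, the number of matched pairs is at least $\nu(Q)/(16\theta)$.

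Do this for all good cubes. The sets $Q$ are disjoint, and so are the sets $\sigma(Q)$. Hence each slot is the first member of at most one pair and the second member of at most one pair. Our two maps send first members to second members and second members to first members, respectively. Each fixes all other strings. To evaluate the second map, apply $\sigma^{-1}$ to the lattice point to find the only candidate for $Q$. Both maps then need only $\sigma(o)$, $\nabla\sigma(o)$, $p(c)$ and $p(c')$. So they have cost $O(T)$.

\emph{Step 2: estimates on subcubes.} Subtract a constant so that $\phi(0)=0$, and write $\cD=\cD(\phi)$. On a subcube $F$, the Poincar\'e inequality of the hypercube bounds $|F|\Var_F(\phi)$ by the sum of the squared differences along the edges of $F$. Thus
\begin{equation}\label{eq:cube}
\sum_c\hat p(c)\eta^d\Var_{V_c}(\phi)\le\cD,\qquad\delta'\Var_F(\phi)\le\cD\quad(F\in\cF).
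\end{equation}
Every $F\in\cF$ is obtained from $F_{0,0}=\{0\}$ by at most $K$ doublings within $\cF$. The squared difference between the means on a subcube and on one half of it is at most twice the variance on the subcube. Therefore
\begin{equation}\label{eq:hub}
\delta'\,\E_F\phi^2\le\poly\cdot\cD\qquad(F\in\cF).
\end{equation}
Let $\phi_c=\E_{V_c}\phi$. Let $\hat\phi:\R^d\to\R$ equal $\phi_c$ on the cell $c$ and $0$ outside $[-B,B)^d$. Summing \eqref{eq:hub} over $k$ for the subcubes $F_{K_0,k}$, and then for the subcubes $F_{j_0,k}$, gives
\begin{equation}\label{eq:sup}
\delta\eta^d\|\hat\phi\|_\infty^2\le\delta\int\hat\phi^2\le\poly\cdot\cD,\qquad\delta'\int_{[0,1)^d}\hat\phi^2\le\poly\cdot\cD .
\end{equation}

\emph{Step 3: using the chain.} For a matched pair $v\in V_c$, $v'\in V_{c'}$,
\[
(\phi_c-\phi_{c'})^2\le3(\phi_c-\phi(v))^2+3(\phi(v)-\phi(v'))^2+3(\phi(v')-\phi_{c'})^2 .
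\]
Multiply by $\theta$ and sum over the pairs of one proposal. By \eqref{eq:weights} and \eqref{eq:cube},
\[
\sum_{Q\text{ good}}\nu(Q)(\phi_c-\phi_{c'})^2\le C\cD .
\]
By \eqref{eq:bad} and \eqref{eq:sup}, the other cubes contribute at most $4\delta\eta^d\|\hat\phi\|_\infty^2\le\poly\cdot\cD$. Hence $Z\cE(\hat\phi)\le\poly\cdot\cD$. Let $t=\int\hat\phi\,p/Z$. Since $rZ\le\delta\eta^d$, Assumption~\ref{A3} and \eqref{eq:sup} yield
\begin{equation}\label{eq:usewpi}
\int(\hat\phi-t)^2p\le\poly\cdot\alpha\cD .
\end{equation}
On $[0,1)^d$ we have $p\ge\delta'$. So \eqref{eq:sup} and \eqref{eq:usewpi} give $\delta't^2\le\poly\cdot\alpha\cD$. Together with \eqref{eq:hub}, this bounds $\sum_vw_0(v)(\phi(v)-t)^2$ as required. For the rest of $w$, \eqref{eq:flat} and \eqref{eq:cube} give
\[
\sum_cp(c)\eta^d\,\E_{V_c}(\phi-t)^2\le\cD+2\int(\hat\phi-t)^2p+4\delta\int\hat\phi^2+4\delta't^2\le\poly\cdot\alpha\cD .\qedhere
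\]
\end{proof}

\subsection{From the Graph to a Gaussian Mixture}\label{sec:mixture}
Let $D_0=d+2K$, and note that $n^{10}\le D_0\le\poly$. Write points of $\R^{D_0}$ as $z=(y,a,a')\in\R^d\times\R^K\times\R^K$. Let $R$ be the smallest power of two that is at least $D_0^2$, and let $S=R^2$.

The \emph{star} $\St(v)$ of a string $v$ is the list, with multiplicities, of the points
\[
(0,\ Rv,\ tR\,s_i(v))\quad\text{and}\quad(0,\ tR\,s_i(v),\ Rv),\qquad\text{for all }i\text{ and }t\in\Big\{0,\frac1{RK},\frac2{RK},\dots,1\Big\}.
\]
All stars have the same polynomial size, and their points have norm at most $S$. Any two points of a star are joined within it by steps of length at most $1$. Indeed, each arm starts at $(0,Rv,0)$ or $(0,0,Rv)$, and the two arms with $i=0$ meet at $(0,Rv,Rv)$. The stars of $v$ and $s_i(v)$ share the point $(0,Rv,Rs_i(v))$.

The \emph{ladder} is the sequence of centered Gaussian densities $g^{(0)}=g_{D_0},g^{(1)},\dots,g^{(I)}$ defined as follows. Each step doubles the standard deviation of one coordinate, until all are equal to $S$. The $y$-coordinates are completed first, and $I=D_0\log_2S$. Define
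\[
\mu^\circ(z)=\sum_v\frac{w(v)}{|\St(v)|}\sum_{x\in\St(v)}g_{D_0}(z-x)+\delta'\sum_{i=0}^Ig^{(i)}(z).
\]

\begin{lemma}\label{lem:lsi}
After normalization, $\mu^\circ$ satisfies the LSI with constant $\poly\cdot\alpha$.
\end{lemma}

\begin{proof}
If two probability densities satisfy $\int\min(\rho,\rho')\ge1/2$, then integration against their minimum gives
\begin{equation}\label{eq:overlap}
(\E_\rho\psi-\E_{\rho'}\psi)^2\le4\Var_\rho(\psi)+4\Var_{\rho'}(\psi).
\end{equation}
This applies to unit Gaussians whose centers are at distance at most $1$, and to consecutive members of the ladder.

Let $\mathcal G=\int|\nabla\psi|^2\mu^\circ$. Let $\mathcal G_v$ be the average of $\int|\nabla\psi|^2g_{D_0}(\cdot-x)$ over $x\in\St(v)$, so that $\sum_vw(v)\mathcal G_v\le\mathcal G$. Let $\phi(v)$ be the mean of $\psi$ under the unit Gaussian centered at $(0,Rv,Rv)$. Apply (F1) and \eqref{eq:overlap} along a star and along the ladder. For $x\in\St(v)$ and $0\le i\le I$ this gives
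\[
\int(\psi-\phi(v))^2g_{D_0}(\cdot-x)\le\poly\cdot\mathcal G_v,\qquad\delta'\int(\psi-\phi(0))^2g^{(i)}\le\poly\cdot\mathcal G .
\]
Because neighboring stars share a point, $(\phi(v)-\phi(s_iv))^2\le\poly\cdot(\mathcal G_v+\mathcal G_{s_iv})$. Hence $\cD(\phi)\le\poly\cdot\mathcal G$. Take $t$ from Proposition~\ref{prop:graph} and use $w(0)\ge\delta'$:
\[
\int(\psi-t)^2\mu^\circ\le\poly\cdot\Big(\mathcal G+\sum_vw(v)(\phi(v)-t)^2\Big)\le\poly\cdot\alpha\mathcal G .
\]
This is the PI.

Now write the normalized density as a Gaussian mixture $\sum_j\lambda_j\rho_j$. All weights satisfy $\lambda_j\ge e^{-\poly}$. By (F1) and the bound $\E_{\rho_j}\psi^2\le\E\psi^2/\lambda_j$,
\[
\Ent(\psi^2)=\sum_j\lambda_j\Ent_{\rho_j}(\psi^2)+\sum_j\lambda_j\E_{\rho_j}\psi^2\,\log\frac{\E_{\rho_j}\psi^2}{\E\psi^2}\le2S^2\,\E|\nabla\psi|^2+\poly\cdot\E\psi^2 .
\]
Apply this to $\psi-\E\psi$, and conclude with (F3) and the PI.
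\end{proof}

\subsection{Reassembling the Target}\label{sec:assemble}
We now use Lemma~\ref{lem:move} to turn $p\otimes g_{2K}$ into a density comparable to $\mu^\circ$.

\emph{Cutoffs.} Fix a smooth $\zeta_0:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-\frac34,\frac34)$. Define
\[
\zeta(y)=\prod_i\zeta_0(y_i/B),\qquad\bar g_k(z)=g_k(z)\prod_i\zeta_0(4z_i/R),\qquad
\Theta(t)=\frac1R\sum_{c\in\eta(\Z+\frac12)}\bar g_1\Big(\frac{t-c}{R\eta}\Big).
\]
Let $\Theta_0$ be the last sum with $g_1$ in place of $\bar g_1$. By Poisson summation,
\[
\Theta_0(t)=1+2\sum_{j\ge1}(-1)^je^{-2\pi^2j^2R^2}\cos(2\pi jt/\eta),
\]
where $\pi$ is the usual constant. The difference $\Theta_0-\Theta$ is at least $g_1(R/2)/R$, which exceeds $|\Theta_0-1|$. It involves only arguments of size at least $R/8$. Therefore
\begin{equation}\label{eq:theta}
0\le\Theta\le1,\qquad\|1-\Theta\|_{\mathcal C^2}\le\eta^{-2}e^{-R^2/200}.
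\end{equation}

\emph{Pieces.} We will make $N=\poly$ moves. Let $\kappa=\kappa_0g_{D_0}$, where $\kappa_0\in(0,\delta']$ is chosen below, and put
\[
q=p-\big(\delta'|\cF|+\delta'(I+1)+N\kappa_0\big)g_d .
\]
By \eqref{eq:T1}, $p/2\le q\le p$. We have an exact decomposition into nonnegative smooth pieces,
\[
p\otimes g_{2K}=\beta+|\cF|\,\delta'\bar g_{D_0}+(I+1)\,\delta'g_{D_0}+N\kappa+E_1+E_2,
\]
where
\begin{gather*}
\beta=(q\zeta)(y)\prod_i\Theta(y_i)\ \bar g_{2K}(a,a'),\qquad E_1=q(1-\zeta)\otimes g_{2K},\\
E_2=\big(q\zeta\otimes g_{2K}-\beta\big)+|\cF|\,\delta'(g_{D_0}-\bar g_{D_0}).
\end{gather*}
In each move, $\beta_1$ is the piece being moved, $\kappa$ is an unused copy, and $\beta_0$ is everything else. All moves share the same extra coordinate $s$. The pieces $E_1$ and $E_2$ are never moved.

\emph{Maps.} We use three types of maps $G$, and for each type every $G_t$ is a diffeomorphism.
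\begin{itemize}
\item A \emph{shear} adds to some coordinates a smooth function of the other coordinates.
\item A \emph{stretch} acts on one coordinate by $t\mapsto t+(\frac1{R\eta}-1)\int_0^t\zeta_0(\frac{2s}{R^2\eta})\,ds$. For $|t|\le R^2\eta/4$ it is division by $R\eta$.
\item A \emph{doubling} multiplies one coordinate by $2$.
\end{itemize}
A function $\lambda$ of a string $v$ gives the smooth function $a\mapsto\sum_v\lambda(v)\prod_i\zeta_0(2(a_i-Rv_i)/R)$. At most one term is nonzero at any point, and the function equals $\lambda(v)$ on the support of $\bar g_K(\cdot-Rv)$. We say that a shear using such a function \emph{reads} $v$ from $a$. Substrings are read in the same way.

\emph{Step 1: recording the cell.} Apply the following to $\beta$, for $i=1,\dots,d$. Split the piece into $R^2$ parts by grouping the terms of $\Theta(y_i)$ according to $c_i$ modulo $R^2\eta$. Because of the factor $\zeta$, only centers in $[-B,B)$ occur. Within a part, the terms are supported in the intervals $|y_i-c_i|<R^2\eta/4$, whose centers are $R^2\eta$ apart. A shear can thus read $c_i$ from $y_i$, using the bumps $\zeta_0(2(y_i-c_i)/(R^2\eta))$. It adds $R$ times the digits of $c_i$ to the corresponding coordinates of $a$.

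Reunite the parts. Apply a shear that reads $c_i$ from $a$ and subtracts it from $y_i$, and then stretch $y_i$. After all $d$ rounds the piece is
\[
\sum_c\eta^d\,(q\zeta)(c+R\eta y)\ \bar g_d(y)\,\bar g_K(a-Rv_c)\,\bar g_K(a'),
\]
where $v_c$ is the code of $c$ followed by $K_1$ zeros.

\emph{Step 2: filling the clouds.} For $k=1,\dots,K_1$, split this piece into two equal halves. To one half apply the shear that reads $c$ from the first $K_0$ coordinates of $a$ and adds $R$ to $a_{K_0+k}$ if $k\le k(c)$. Then reunite the halves. Similarly, for each $F\in\cF$, spread one copy of $\delta'\bar g_{D_0}$ over $F$, using one constant translation for each free coordinate of $F$. The sum of all these pieces is
\[
\sum_vW_v(y)\,\bar g_{D_0}\big(z-(0,Rv,0)\big),\qquad W_v(y)=\sum_c\eta^d(q\zeta)(c+R\eta y)\,U_{V_c}(v)+w_0(v).
\]

\emph{Step 3: forming the stars.} Split this sum into equal parts, one for each entry in the list that defines a star. For an entry $(0,Rv,tRs_i(v))$, one shear reads $v$ from $a$ and adds $tRs_i(v)$ to $a'$. For an entry $(0,tRs_i(v),Rv)$, a first shear reads $v$ from $a$ and adds $Rv$ to $a'$. A second shear reads $v$ from $a'$ and adds $tRs_i(v)-Rv$ to $a$.

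\emph{Step 4: forming the ladder.} Leave one copy of $\delta'g_{D_0}$ in place, and apply the first doubling of the ladder to the other $I$ copies together. Leave one of the resulting copies in place, and continue in the same way. Each coordinate is doubled $\log_2S$ times in total.

The final density is exactly
\begin{equation}\label{eq:final}
\mu(z)=\sum_v\frac{W_v(y)}{|\St(v)|}\sum_{x\in\St(v)}\bar g_{D_0}(z-x)+\delta'\sum_{i=0}^Ig^{(i)}(z)+E_1+E_2+E_3,
\end{equation}
where $E_3$ is the sum of the $N$ terms $\tilde\kappa$.

Every shear and stretch above displaces points by at most $\poly$. For all three types, the derivatives of $G_t^{\pm1}$ of orders $1$ to $3$ are at most $e^{\poly}$. These bounds, and the number $N$, do not depend on $\kappa_0$. Hence $\|\nabla^iE_3(z)\|\le\kappa_0e^{\poly-|z|^2/20}$ for $i\le2$. We can therefore choose $\kappa_0=e^{-\poly}$ so that
\begin{equation}\label{eq:negl}
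\|\nabla^i(E_2+E_3)(z)\|\le e^{-R^2/1000}\,e^{-|z|^2/(4n)}\qquad(i=0,1,2).
\end{equation}
For $E_2$ this bound follows from \eqref{eq:T1}, \eqref{eq:theta}, and the fact that $\bar g_k=g_k$ on the ball of radius $R/8$.

\begin{lemma}\label{lem:smooth}
We have $\mu^\circ/4\le\mu\le4\mu^\circ$ and $\|\nabla^2\log\mu\|\le\poly$ on $\R^{D_0}$.
\end{lemma}

\begin{proof}
We first compare the terms of \eqref{eq:final} with those of $\mu^\circ$. Where $\zeta<1$ we have $p\le\delta$, so $q\zeta\le p\le2q\zeta+\delta$ everywhere. By \eqref{eq:flat} and \eqref{eq:weights}, for $|y|_\infty\le R/4$,
\[
w(v)/3\le W_v(y)\le2w(v),\qquad\|\nabla W_v(y)\|,\ \|\nabla^2W_v(y)\|\le w(v).
\]
The derivative bounds use $R\eta e^{2n}\le\delta$.

Let $g^{(i_*)}$ be the member of the ladder with standard deviation $S$ in $y$ and $1$ in $(a,a')$. The ratio $E_1/(\delta'g^{(i_*)})$ depends only on $y$, and it vanishes for $|y|\le B/2$. By \eqref{eq:T1}, its derivatives of order at most $2$ are bounded by $e^{2n^3}\jb{y}^2e^{-|y|^2/(2n)}$. So its $\mathcal C^2$ norm is at most $1$.

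Since $R^2\ge D_0^4$, the bound \eqref{eq:negl} shows that $(E_2+E_3)/(\delta'g^{(I)})$ also has $\mathcal C^2$ norm at most $1$. Together these estimates give $\mu\le4\mu^\circ$.

For $|x|\le S$ we have
\begin{equation}\label{eq:ratio}
g_{D_0}(z-x)/g^{(I)}(z)\le S^{D_0}\exp(1-|z-x|^2/4).
\end{equation}
The cutoff changes $g_{D_0}(z-x)$ only where $|z-x|\ge R/8$. By \eqref{eq:ratio}, cutting off all star terms of $\mu^\circ$ removes at most $\delta'g^{(I)}(z)\le\mu(z)$. Hence $\mu^\circ\le3\mu+\mu$.

For the Hessian, let $\mathcal R=\mu/(\delta'g^{(I)})\ge1$. Let $e_j$ run over the weighted Gaussian terms of $\mu^\circ$, each divided by $\delta'g^{(I)}$. There are at most $e^{\poly}$ of them, and $\sum_je_j\le4\mathcal R$. By the preceding estimates,
\[
\mathcal R=\sum_jb_je_j+\mathcal R_0,\qquad\|b_j\|_{\mathcal C^2}\le\poly,\qquad\|\mathcal R_0\|_{\mathcal C^2}\le1,
\]
for suitable functions $b_j$. Each $e_j$ has the form $\exp(t_j-\Gamma_j)$, where $t_j\le\poly$ and $\Gamma_j$ is a convex quadratic with minimum $0$ and Hessian at most the identity. Thus $|\nabla\Gamma_j|^2\le2\Gamma_j$, and
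\[
\|\nabla^i(b_je_j)\|\le\poly\cdot(1+\Gamma_j)\,e_j\qquad(i=1,2).
\]
Choose a threshold $P=\poly$ so large that, at any point, the terms with $\Gamma_j>P$ contribute at most $1$ in total. The other terms contribute at most $\poly\cdot\mathcal R$. Hence $\|\nabla^i\mathcal R\|\le\poly\cdot\mathcal R$, and
\[
\|\nabla^2\log\mu\|\le S^{-2}+\|\nabla^2\mathcal R\|/\mathcal R+|\nabla\mathcal R|^2/\mathcal R^2\le\poly .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}
Let $D=D_0+1$. Compose the $N$ moves, and write the extra coordinate as $s=\Phi(t)$. This gives a diffeomorphism $\Psi$ of $\R^D$ that pushes $p\otimes g_{2K+1}$ to $\mu\otimes g_1$. Define
\[
h=(\mathsf H_b\times\id)\circ\Psi^{-1},\qquad\text{so that}\qquad\pi_h=Z^{-1}\mu\otimes g_1 .
\]
Property (2) follows from Lemma~\ref{lem:smooth}. Property (3) follows from Lemmas~\ref{lem:lsi} and~\ref{lem:smooth} with (F1) and (F2). For (4), take $\rho_0=g^{(I)}\otimes g_1$, which is at most $(Z/\delta')\pi_h$.

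\emph{Cost.} At every stage the density is a sum of polynomially many pieces. Each piece is either given by an explicit formula, or is the image of such a piece under at most three shears and stretches. A formula that sums over cells or strings has at most one nonzero term at any point, and this term is found by rounding $a$ or $a'$. Its value and gradient need only $p$, $\nabla p$ and the maps $s_i$, at polynomially many arguments. The integrals involving $(G_{\vartheta(\tau)})_\#\kappa$ need just one evaluation of the shear function and its gradient, because a shear does not change the coordinates that it reads. Stretches and doublings need no queries. Hence each move \eqref{eq:move}, its inverse and their Jacobians have cost $\poly\cdot T$. So do $\mu$ and $\nabla\mu$. This proves (1).

\emph{Regularity.} Follow a point through the moves, forwards or backwards, from an initial position $z_0$. The displacements of the shears and stretches add up to $\poly$, and the doublings multiply each coordinate by at most $S$ in total. So every intermediate position satisfies $|z|\le\poly\cdot(1+|z_0|)$.

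In each move, the functions $\omega,\omega',\mu,\mu'$ have $\mathcal C^2$ norm at most $e^{\poly}$. Because of their $\kappa$ terms, they are at least $e^{-\poly\cdot(1+|z|^2)}$. By \eqref{eq:move}, the move and its inverse have first and second derivatives at most $e^{\poly\cdot(1+|z|^2)}$. They also change $s$ and $1-s$ by at most such a factor. Bounds of this form persist under $N=\poly$ compositions. Finally, $-\log\min(s,1-s)$ is within constant factors of $1+t^2$. Together with Lemma~\ref{lem:radial}(a), this shows that $h$ is $\poly$-regular.\qed

\subsection{Proof of Theorem~\ref{thm:aux}}
Notation in this proof is independent of the construction above. Let $N=k^d$. The $k$-quantiles of the coordinates divide $\R^d$ into $N$ open boxes $O_j$ of equal Gaussian mass. Choose smooth functions $b_j:\R^d\to[0,1]$, supported in $O_j$, with
\[
\int b_jg_d\ge\frac1{2N},\qquad\|b_j\|_{\mathcal C^2}\le C(dk)^C .
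\]
Products of plateau functions of the $\Phi(y_i)$ have these properties. Put $p_0=g_d$ and $p_j=(1+b_j)g_d$. These densities satisfy \eqref{eq:T1} with $n=C(d+\log k)$.

The family consists of their push-forwards by $\mathsf H_1$. Assumption~\ref{A1} holds by Lemma~\ref{lem:radial}(b). Assumptions~\ref{A2} and~\ref{A3} hold by Section~\ref{sec:mix}, with the single map $\mathsf H_1$ and $\chi=2$. We work in the coordinates $y=\mathsf H_1^{-1}(x)$.

Let $h_j$ be the map computed for $p_j$, and let $\mu_j$ be the pull-back of $p_j\otimes g_{D-d}$ under $h_j$. Then
\begin{equation}\label{eq:mass}
\int\mu_0=1,\qquad\frac1{2N}\le\int(\mu_j-\mu_0)\le1\quad(j\ge1).
\end{equation}
Let $Y_j$ be the set of $z$ such that the evaluation of $h_0(z)$ queries a point of $O_j$, or outputs a point whose first $d$ coordinates lie in $O_j$. Each $z$ belongs to at most $T_h+1$ of these sets. Outside $Y_j$ the procedure receives the same answers for $p_j$ as for $p_0$, so $h_j=h_0$ there. The Jacobians then agree almost everywhere on that set. Hence $\mu_j=\mu_0$ almost everywhere outside $Y_j$.

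Let $\mathcal B_t$ be the ball of radius $t$ around the mean of $\mu_0$. Put $R_0=2\sqrt{D\CP}$ and $R=R_0+C\sqrt{\CP}\log(4N)$. By the PI and Markov's inequality, $\mu_0(\mathcal B_{R_0})\ge3/4$. Let $\lambda=2(T_h+1)/N$. By averaging, there is a $j\ge1$ with
\[
\mu_0(Y_j)\le\lambda,\qquad\operatorname{vol}(Y_j\cap\mathcal B_{2R})\le\lambda\operatorname{vol}(\mathcal B_{2R}).
\]
If $\lambda^{1/D}>1/4$, then $k^{2d/D}\le64(T_h+1)^2$. The theorem then follows from $L\CP\ge1$, which holds because each coordinate has variance at least $1/L$ by the Cram\'er--Rao inequality.

Otherwise $\lambda\le1/4$, so $\mu_j(\mathcal B_{R_0})\ge1/2$. By (F4), the $\mu_j$-mass outside $\mathcal B_R$ is at most $1/(4N)$. Let $\varrho=4R\lambda^{1/D}\le R$ and $\psi=\log(\mu_j/\mu_0)$. A ball of radius $\varrho$ centered in $\mathcal B_R$ lies in $\mathcal B_{2R}$, and its volume exceeds that of $Y_j\cap\mathcal B_{2R}$. So $\psi$ vanishes on a subset of positive measure of this ball. At a density point of that subset, $\psi$ and $\nabla\psi$ both vanish. Since $\nabla\psi$ is $2L$-Lipschitz, $|\psi|\le L\varrho^2$ on $\mathcal B_R$. Now \eqref{eq:mass} gives
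\[
\frac1{2N}\le\frac1{4N}+\big(e^{L\varrho^2}-1\big)\lambda .
\]
Therefore $L\varrho^2\ge1/(16(T_h+1))$. Substituting the values of $\varrho$, $\lambda$ and $R$ proves the theorem.\qed

\subsection{Proofs for Sections~\ref{sec:converse} and~\ref{sec:examples}}
Both remaining results use the following smoothing estimate.

\begin{lemma}\label{lem:mollify}
Let $\rho$ be a density on $\R^k$, and let $A$ be a smooth field of invertible matrices with $\|A^{-1}\partial_{Av}A\|\le\lambda|v|$. Suppose that $\Var_\rho(\psi)\le C_A\int|A^\top\nabla\psi|^2d\rho$ for all bounded smooth $\psi$. Let $X\sim\rho$ and $U\sim g_k$ be independent, and let $X'=X+sA(X)U$ with $s>0$. Then for bounded measurable $\phi$,
\[
\Var_\rho(\phi)\le2\big(1+C_A(s^{-2}+2k\lambda^2)\big)\,\E\big(\phi(X')-\phi(X)\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\E[\phi(X')\mid X=x]$ and $\mathcal V(x)=\E[(\phi(X')-\phi(x))^2\mid X=x]$. Then $(\psi-\phi)^2\le\mathcal V$. For a unit vector $v$, put $M=A^{-1}\partial_{Av}A$. Differentiating the Gaussian transition density gives
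\[
\partial_{Av}\psi(x)=\E\big[(\phi(X')-\phi(x))\,(s^{-1}\langle v,U\rangle+U^\top MU-\operatorname{tr}M)\ \big|\ X=x\big].
\]
The second factor has second moment at most $s^{-2}+2k\lambda^2$. Hence $|A^\top\nabla\psi|^2\le(s^{-2}+2k\lambda^2)\mathcal V$. Now use $\Var(\phi)\le2\Var(\psi)+2\E(\psi-\phi)^2$.
\end{proof}

Suppose that an MH algorithm with $J=1$ proposes $X'$, and that its acceptance probability is at least $1/e$ outside an event of probability $\epsilon_0$. Then
\begin{equation}\label{eq:accept}
\E\big(\phi(X')-\phi(X)\big)^2\le2e\,\cE(\phi)+4\epsilon_0\|\phi\|_\infty^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $P=\Lambda+L+\CP+\log(1/r)$ and $s=P^{-3}$. For $\xi,u\in\R^D$, define the involution
\[
\sigma(\xi,u)=\big(h(h^{-1}(\xi)+su),\,-u\big).
\]
We regard $u$ and the last $D-d$ coordinates of $\xi$ as auxiliary variables. The chain rule and the regularity of $h$ give Assumption~\ref{A2} with parameter $C\Lambda^2$ and cost $2T$. In the coordinates $z=h^{-1}(\xi)$, the proposal is $z'=z+su$ with $z\sim\pi_h$. It is accepted with probability $\min\{1,e^{f_h(z)-f_h(z')}\}$.

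The Lipschitz bound gives $f_h(z-v)\le f_h(z)-\langle\nabla f_h(z),v\rangle+L|v|^2/2$. Exponentiating and integrating in $z$ yields
\[
\E_{\pi_h}e^{\langle\nabla f_h,v\rangle}\le e^{L|v|^2/2}.
\]
If $|u|\le P$, then $Ls^2|u|^2\le P^{-3}$. Given such a $u$, Chernoff's bound shows that $\langle\nabla f_h(z),su\rangle>1/2$ has probability at most $e^{-P^3/8}$. The event $|u|>P$ has probability at most $2^{D/2}e^{-P^2/4}$. Outside these events, $f_h(z')-f_h(z)\le1$. Hence \eqref{eq:accept} holds with $\epsilon_0=e^{-P^2/5}$.

Apply Lemma~\ref{lem:mollify} to $\pi_h$, with $A=I$ and $\lambda=0$, viewing $\phi$ as a function of $z$. This gives
\[
\Var_\pi(\phi)\le2(1+P^7)\big(2e\,\cE(\phi)+4e^{-P^2/5}\|\phi\|_\infty^2\big)\le P^8\cE(\phi)+r\|\phi\|_\infty^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ito}]
For $s\in(0,1]$, consider the involution
\[
\sigma(x,u)=(x',u'),\qquad x'=x+sA(x)u,\qquad u'=-A(x')^{-1}A(x)u .
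\]
It satisfies Assumption~\ref{A2} with cost $2T$ and with a parameter $\Lambda'=C\Lambda$ that does not depend on $s$. Let $P=C_A+(\Lambda')^{15}$ and $s=P^{-5}$, and suppose that $|u|\le P$.

Put $x_t=x+tsA(x)u$ and $M_t=A(x_t)^{-1}A(x)$. The velocity of $x_t$ is $A(x_t)\,sM_tu$. So the hypothesis on $A$ gives $\|\dot M_t\|\le\Lambda s|u|\,\|M_t\|^2$. Hence $\|M_t-I\|\le4P^{-3}$ for $t\in[0,1]$. The hypothesis on $\nabla f$ then gives $|f(x')-f(x)|\le2P^{-3}$. The logarithm of the acceptance ratio is
\[
f(x)-f(x')+\tfrac12\big(|u|^2-|M_1u|^2\big)+\log|\det M_1|\ge-C/P\ge-1 .
\]
Thus \eqref{eq:accept} holds with $\epsilon_0=e^{-P^2/5}$. By Lemma~\ref{lem:mollify}, Assumption~\ref{A3} holds for the parameter $\Lambda'$ with $\alpha=P^{12}$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{thebibliography}{MFHBE23}

\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

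\bibitem[BM26]{BM26} M. Bre\v{s}ar and A. Mijatovi\'c. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284, 2026.

\bibitem[Dir26]{Direct26} A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains. Preprint, arXiv:2612.42881.

\bibitem[DKB15]{DKB15} L. Dinh, D. Krueger and Y. Bengio. NICE: non-linear independent components estimation. \emph{ICLR Workshop}, 2015.

\bibitem[DLM11]{DLM11} P. Diaconis, G. Lebeau and L. Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. \emph{Inventiones Mathematicae}, 185, 2011.

\bibitem[FGHS23]{FGHS23} J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{Journal of the ACM}, 70, 2023.

\bibitem[GLRY26]{GLRY26} S. Grazzi, S. Liu, G. O. Roberts and J. Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066, 2026.

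\bibitem[Gre95]{Green95} P. J. Green. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika}, 82, 1995.

\bibitem[HBE24]{HBE24} Y. He, K. Balasubramanian and M. A. Erdogdu. Heavy-tailed sampling via transformed unadjusted Langevin algorithm. arXiv:2201.08349. Journal version in \emph{IEEE Transactions on Information Theory}, 70(1):571--593, 2024. Section numbers refer to the arXiv version.

\bibitem[HDC20]{HDC20} C.-W. Huang, L. Dinh and A. Courville. Augmented normalizing flows: bridging the gap between generative flows and latent variable models. Preprint, 2020.

\bibitem[HFBE24]{HFBE24} Y. He, T. Farghly, K. Balasubramanian and M. A. Erdogdu. Mean-square analysis of discretized It\^o diffusions for heavy-tailed sampling. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[HMBE24]{HMBE24} Y. He, A. Mousavi-Hosseini, K. Balasubramanian and M. A. Erdogdu. A separation in heavy-tailed sampling: Gaussian vs.\ stable oracles for proximal samplers. arXiv:2405.16736, 2024.

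\bibitem[JG12]{JG12} L. T. Johnson and C. J. Geyer. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. \emph{Annals of Statistics}, 40(6):3050--3076, 2012.

\bibitem[MFHBE23]{MFHBE23} A. Mousavi-Hosseini, T. Farghly, Y. He, K. Balasubramanian and M. A. Erdogdu. Towards a complete analysis of Langevin Monte Carlo: beyond Poincar\'e inequality. \emph{COLT}, 2023.

\bibitem[MFY26]{MFY26} F. Milinanni, T. Farghly and J. Yang. Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513, 2026.

\bibitem[MR02]{MR02} N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. \emph{Annals of Applied Probability}, 12, 2002.

\bibitem[Nea12]{Neal12} R. M. Neal. How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. Technical report, University of Toronto, 2012.

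\bibitem[NLFH19]{NLFH19} C. Nemeth, F. Lindsten, M. Filippone and J. Hensman. Pseudo-extended Markov chain Monte Carlo. \emph{NeurIPS}, 2019.

\bibitem[PM18]{PM18} M. Parno and Y. Marzouk. Transport map accelerated Markov chain Monte Carlo. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 6, 2018.

\bibitem[PML23]{PML23} D. Phillips, C. Matthews and B. Leimkuhler. Numerical methods with coordinate transforms for efficient Brownian dynamics simulations. arXiv:2307.02913, 2023.

\bibitem[RVW02]{RVW02} O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. \emph{Annals of Mathematics}, 155, 2002.

\bibitem[RW01]{RW01} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{Journal of Functional Analysis}, 185(2):564--603, 2001.

\bibitem[Tie98]{Tierney98} L. Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Annals of Applied Probability}, 8, 1998.

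\bibitem[VW19]{VW19} S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.

\bibitem[WJM22]{WJM22} L. Wang, D. E. Jones and X.-L. Meng. Warp bridge sampling: the next generation. \emph{Journal of the American Statistical Association}, 117, 2022.

\bibitem[YLR24]{YLR24} J. Yang, K. {\L}atuszy\'nski and G. O. Roberts. Stereographic Markov chain Monte Carlo. \emph{Annals of Statistics}, 52, 2024.

\end{thebibliography}

\appendix
\section{A Summary of Constants}
The constants of the construction are listed in the order in which they are chosen.

\begin{center}
\begin{tabular}{|c|l|c|}
\hline
Constant & Role & Size\\ \hline\hline
$\Lambda,\ T,\ \alpha$ & Problem size, cost of a proposal, mixing constant & given\\ \hline
$n$ & Problem size after the radial map & $\Lambda^3$\\ \hline
$B$ & Half-width of the discretized region & $\asymp n^3$\\ \hline
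$\delta,\ \delta'$ & Density floor and its total mass & $e^{-n^3},\ \delta(2B)^d$\\ \hline
$\eta$ & Side of a cell, on which $\hat p$ is nearly constant & $\asymp e^{-2n^3}$\\ \hline
$\ell$ & Side of a cube, on which a proposal is nearly affine & $\asymp e^{-n^{10}}$\\ \hline
$\iota,\ \theta$ & Lattice spacing and nominal mass of a slot & $\ell^3,\ \delta\iota^{d+m}$\\ \hline
$K,\ D$ & Length of the strings and final dimension & $\poly,\ d+2K+1$\\ \hline
$R,\ S$ & Spacing of the stars and width of the widest Gaussian & $\asymp D^2,\ R^2$\\ \hline
$N,\ \kappa_0$ & Number of moves and mass consumed by each & $\poly,\ e^{-\poly}$\\ \hline
\end{tabular}
\end{center}

\end{document}
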